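# Bayesian Optimization without Finding the Worst Case: Polylogarithmically Many Trials Suffice for Every Kernel and Every Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian optimization scores a design by a worst-case quantity, such as a distributionally robust expectation or the margin of a robust chance constraint. Existing guarantees rely on the maximum information gain, and can require as many trials as there are environmental scenarios. We show that a simulator reduces this dependence exponentially, with no assumption on the correlations. For every Gaussian prior on $N$ scenarios with variances at most one, and every monotone translation-equivariant functional, a posterior sampling rule returns a $(1-\delta)$-credible interval of length $\varepsilon$ after $\exp(O(\varepsilon^{-2}\log^2(1/\delta)))\log^2N$ noisy trials on average. For $\log^3N\le n\le\sqrt N$, its mean squared error after $n$ trials is $O(1/\log n)$, which is optimal in the worst case. We deduce that the distributionally robust chance-constrained problem can be solved with polylogarithmically many trials in the number of scenarios for any ambiguity set, whereas an uncontrollable environment requires linearly many. We also determine the worst-case number of simulator trials up to a polynomial. The main tool is a basis-free variance inequality for Lipschitz functions of a Gaussian vector.

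## 1. Introduction

This paper concerns expensive black-box functions $f(x,w)$ and $g(x,w)$ of a design $x\in\mathcal X$ and an environmental scenario $w\in\Omega$. Given a family $\mathcal A$ of distributions on $\Omega$, a threshold $h$ and a level $\alpha\in(0,1)$, the distributionally robust chance-constrained (DRCC) problem is

$$
\max_{x\in\mathcal X}F(x)\quad\text{subject to}\quad G_h(x)>\alpha, \tag{1.1}
$$

where

$$
F(x)=\inf_{p\in\mathcal A}\sum_w p(w)f(x,w),\qquad G_h(x)=\inf_{p\in\mathcal A}\sum_w p(w)\mathbf 1[g(x,w)>h].
$$

Inatsu et al. (2022) introduced Bayesian optimization (BO) for (1.1) under Gaussian process (GP) priors. They singled out the non-Gaussian posteriors of $F$ and $G_h$ as the main obstacle, and handled it by substituting pointwise credible bands for $f$ and $g$. The resulting intervals shrink only after the functions have been learned wherever an adversary might place its mass. For a rough kernel or a high-dimensional environment, this can mean almost all of $\Omega$.

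Problem (1.1), however, involves only the *value* of the worst case, which can be much easier to determine than its *location*. The minimum of $N$ independent standard normal variables is known to within $O(1/\sqrt{\log N})$ before any trial, although finding a nearly minimal coordinate takes $N^{1-o(1)}$ trials. If the variables are perfectly correlated, the minimum is uncertain but a few trials reveal it. The question is whether some intermediate kernel, combined with some ambiguity set, makes the value both uncertain and expensive to learn.

We prove that no such combination exists when scenarios can be chosen. At any fixed accuracy, $O(\log^2N)$ trials always suffice.

### 1.1. Related Work

BO with environmental variables has been analyzed for adversarial perturbations (Bogunovic et al., 2018), distributionally robust objectives (Kirschner et al., 2020; Nguyen et al., 2020; Ramazyan and Derkach, 2026), the DRCC problem (Inatsu et al., 2022), and general robustness measures (Inatsu et al., 2024; Inatsu, 2025). These guarantees use the maximum information gain of Srinivas et al. (2010) on the joint input space. For weakly correlated scenarios, that quantity grows linearly until about $|\Omega|$ trials have been made. Our bounds are informative long before this point. For smooth low-dimensional kernels and very high accuracy, the information gain bounds remain better.

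Kong et al. (2020) showed that the optimal value of a linear contextual bandit can be estimated with fewer samples than are needed to learn a good policy. For Gaussian kernels in the high-accuracy limit, Russo et al. (2026) found that estimating the maximum can be harder than locating it. Our regime has fixed accuracy and a large domain.

De et al. (2024) and Nadimpalli (2026) approximate the supremum of a GP by the supremum of a small shifted subprocess. Their error is relative to the Gaussian width $W$, so for absolute error $\varepsilon$ their size bounds are at least exponential in a power of $W/\varepsilon$. Using adaptive noisy queries, we obtain a bound polynomial in $W$, and we also cover non-convex functionals.

Our variance inequality is a superconcentration result in the sense of Chatterjee (2014). The inequality of Talagrand (1994) needs a distinguished basis, which an arbitrary kernel does not provide. Basis-free influences for symmetric convex sets were studied by De et al. (2021).

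Several ingredients of our proofs have earlier sources:

- Gaussian width as a measure of gradient complexity is due to Eldan (2018).
- Following a matrix martingale with a spectral potential comes from stochastic localization (Eldan, 2013).
- The complex-analytic step follows an idea of Pisier (1982).
- The main lower bound adapts the revealment argument of Schramm and Steif (2010).
- The sampling rule is a form of Thompson sampling (Thompson, 1933), and stopping BO by posterior probabilities was studied by Wilson (2024).

### 1.2. Contribution

- We prove that a Lipschitz function of a Gaussian vector has small variance whenever its directional influences are small compared with a fixed inverse power of its gradient width (Theorem 4.1).
- We show that every risk functional of every Gaussian vector can be estimated from polylogarithmically many noisy queries. For $\log^3N\le n\le\sqrt N$, the optimal worst-case mean squared error is $\Theta(1/\log n)$ (Theorems 4.2 and 4.3).
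- We solve the DRCC problem with a number of trials polylogarithmic in $|\Omega|$. Deciding whether a solution exists is polylogarithmic in $|\mathcal X|$ as well (Theorem 4.4).
- We prove lower bounds that match the DRCC guarantee up to a polynomial and separate the simulator and uncontrollable settings exponentially (Theorem 4.5).

## 2. Preliminary

The sets $\mathcal X$ and $\Omega$ are finite. The functions $f$ and $g$ are independent GPs with known means and kernels, and all prior variances are at most one. A trial at $(x,w)$ returns both function values with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$. The family $\mathcal A$ is any known nonempty set of distributions, which we may take to be closed. As in Inatsu et al. (2022), there are two settings:

**Simulator:** The learner chooses both $x$ and $w$.

**Uncontrollable:** The learner chooses $x$ and observes $w$, which is drawn independently from a distribution $p^\dagger$.

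Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1. Risk Functional

**Definition 2.1.** A map $\Phi:\mathbb R^N\to\mathbb R$ is a *risk functional* if it is nondecreasing in each coordinate and $\Phi(\theta+a\mathbf 1)=\Phi(\theta)+a$ for all $a\in\mathbb R$.

Up to sign, these are the monetary risk measures. No convexity is assumed. Examples are minima, maxima, max-min values, value-at-risk, conditional value-at-risk, and $F(x)$ as a function of $f(x,\cdot)$.

The chance constraint also fits this definition. Let

$$
V(x)=\max\Big\{\min_{w\in E}g(x,w)\ :\ E\subseteq\Omega,\ \inf_{p\in\mathcal A}p(E)>\alpha\Big\}.
$$

The admissible sets $E$ form an upward closed family that contains $\Omega$ and excludes $\emptyset$. Hence $V(x)$ is a risk functional of $g(x,\cdot)$, and for every $h$,

$$
G_h(x)>\alpha\iff V(x)>h. \tag{2.1}
$$

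### 2.2. Gaussian Process

Let $\theta\in\mathbb R^N$ be a Gaussian vector with variances at most one. Write

$$
\theta_i=\mu_i+\langle\phi_i,Z\rangle,\qquad Z\sim\mathcal N(0,I_d),\qquad |\phi_i|\le1.
$$

Its *width* is

$$
W=\max\Big\{1,\ \mathbb E\max_i|\langle\phi_i,Z\rangle|\Big\}\le\sqrt{2\log(2N)}. \tag{2.2}
$$

A query at $i$ returns $\theta_i$ plus $\mathcal N(0,\sigma^2)$ noise. We write $\mathbb P_t$, $\mathbb E_t$ and $\operatorname{Var}_t$ for conditioning on the history of the first $t$ queries. The posterior of $Z$ is $\mathcal N(m_t,S_t)$, where $S_0=I$ and

$$
S_{t+1}=S_t-\frac{S_t\phi\phi^\top S_t}{\sigma^2+\phi^\top S_t\phi},\qquad \phi=\phi_{i_{t+1}}. \tag{2.3}
$$

In particular, $0\prec S_t\preceq I$. By Jensen's inequality, the posterior width is at most $W$.

## 3. Proposed Method

We first describe a routine that estimates one risk functional $\Phi(\theta)$, and then apply it to (1.1).

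### 3.1. Credible Interval

We use the posterior quantiles of the functional itself:

$$
l_t=\sup\{a:\mathbb P_t(\Phi(\theta)<a)\le\delta/2\},\qquad u_t=\inf\{a:\mathbb P_t(\Phi(\theta)>a)\le\delta/2\}.
$$

They can be approximated by posterior simulation without further trials. We count trials only, and treat these quantiles as known.

### 3.2. Acquisition Rule

Let $\Psi(z)=\Phi\big((\mu_i+\langle\phi_i,z\rangle)_i\big)$. Definition 2.1 gives $\Psi(z+a)-\Psi(z)\le\max_i\langle\phi_i,a\rangle$. Thus $\Psi$ is Lipschitz, and its gradient lies in $\operatorname{conv}\{\phi_i\}$ wherever it exists. Fix a measurable probability vector $q(z)$ such that

$$
\nabla\Psi(z)=\sum_iq_i(z)\phi_i\quad\text{for almost every }z. \tag{3.1}
$$

For $F(x)$, one may take a worst-case distribution in $\mathcal A$. For $V(x)$, one may take the point mass at a scenario with $g(x,w)=V(x)$, because two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

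**Definition 3.1.** To select the next query, draw $\tilde Z\sim\mathcal N(m_t,S_t)$ and then draw $i_{t+1}\sim q(\tilde Z)$.

In words, we sample a function from the posterior and let the adversary for that function choose the scenario.

### 3.3. Stopping Condition and DRCC Algorithm

> **Algorithm 1: estimation of a risk functional.** Input: $\Phi,\varepsilon,\delta$.
>
> 1. Set $t=0$.
> 2. While $u_t-l_t>\varepsilon$, query by Definition 3.1, update the posterior, and increase $t$.
> 3. Return $[l_t,u_t]$.

> **Algorithm 2: the DRCC problem.** Input: $\mathcal A,h,\alpha,\varepsilon,\delta$.
>
> 1. For each $x$, apply Algorithm 1 to $F(x)$ and to $V(x)$ with parameters $\varepsilon$ and $\delta/(2|\mathcal X|)$. Call the upper endpoints $u^F(x)$ and $u^V(x)$.
> 2. Let $H=\{x:u^V(x)>h\}$.
> 3. If $H=\emptyset$, return "no solution". Otherwise return $\hat x\in\arg\max_{x\in H}u^F(x)$.

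Each query uses one of the two values returned by a trial, and the other is discarded.

## 4. Theoretical Analysis

We begin with the variance inequality on which all the upper bounds rest. Proofs are in Appendix A.

**Theorem 4.1.** Let $\phi_1,\dots,\phi_N$ lie in the unit ball of $\mathbb R^d$, and let $W$ be at least the width in (2.2). Let $\Psi:\mathbb R^d\to\mathbb R$ be Lipschitz, with $\nabla\Psi\in\operatorname{conv}\{\pm\phi_i\}$ almost everywhere. Put

$$
M=\mathbb E[\nabla\Psi(Z)\nabla\Psi(Z)^\top],\qquad \Delta=W^4\operatorname{tr}M^2.
$$

Then, for every integer $k\ge1$,

$$
\operatorname{Var}\Psi(Z)\le\frac1k\,\mathbb E|\nabla\Psi(Z)|^2+C^k\Delta^{1/17}. \tag{4.1}
$$

The essential feature is that the power of $W$ in $\Delta$ does not grow with $k$.

Applied to a posterior, the quantity $\operatorname{tr}M^2$ also measures the progress made by one query of Definition 3.1. So at each step, either the query makes substantial progress or the posterior of $\Phi(\theta)$ is already concentrated. This leads to our main result.

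**Theorem 4.2.** Let $\theta$ be any Gaussian vector with variances at most one and width $W$, and let $\Phi$ be any risk functional.

(i) After $n$ queries selected by Definition 3.1, the posterior mean $\hat\Phi_n=\mathbb E_n\Phi(\theta)$ satisfies

$$
\mathbb E\big(\hat\Phi_n-\Phi(\theta)\big)^2\le\frac{C}{\log\Big(2+\dfrac{n}{(1+\sigma^2)W^4}\Big)}.
$$

(ii) Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. The interval returned by Algorithm 1 contains $\Phi(\theta)$ with probability at least $1-\delta$, and the number $\tau$ of queries satisfies

$$
\mathbb E\tau\le(1+\sigma^2)\,W^4\exp\Big(\frac{C\log^2(1/\delta)}{\varepsilon^2}\Big).
$$

By (2.2), $W^4\le4\log^2(2N)$ for every kernel. The bound can also be independent of the discretization. For the kernel $\exp(-|w-w'|^2/L)$ on any finite subset of $[0,1]^D$, Dudley's entropy bound gives $W^2\le CD\log(2+D/L)$. At fixed accuracy, the number of trials is then $\tilde O(D^2)$.

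The logarithmic rate cannot be improved, even for the $L^1$ ambiguity sets used by Inatsu et al. (2022).

**Theorem 4.3.** Fix $r\in(0,2]$. Let $\mathcal A$ be the $L^1$ ball of radius $r$ around the uniform distribution on $N$ points, and let $\Phi(\theta)=\min_{p\in\mathcal A}\langle p,\theta\rangle$. There are $c_r,N_r>0$ with the following property. For $N\ge N_r$ and $n\le\sqrt N$, some centered Gaussian prior with unit variances forces every estimator $\hat\Phi$ based on $n$ adaptive queries, even noiseless ones, to satisfy

$$
\mathbb E\big(\hat\Phi-\Phi(\theta)\big)^2\ge\frac{c_r}{\log(2+n/\log N)}.
$$

For $\sigma\le1$ and $\log^3N\le n\le\sqrt N$, Theorems 4.2 and 4.3 match up to a constant factor.

We now return to the DRCC problem.

**Definition 4.1.** The answer "no solution" is *$\varepsilon$-correct* if $G_h(x)\le\alpha$ for all $x$. A design $\hat x$ is *$\varepsilon$-correct* if

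$$
G_{h-\varepsilon}(\hat x)>\alpha\qquad\text{and}\qquad F(\hat x)\ge F(x)-\varepsilon\ \text{ whenever }G_h(x)>\alpha.
$$

Put $\kappa=\varepsilon^{-2}\log^2(|\mathcal X|/\delta)$.

**Theorem 4.4.** Consider the simulator setting with $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. For all priors and all $\mathcal A,h,\alpha$, the following hold.

(i) The output of Algorithm 2 is $\varepsilon$-correct with probability at least $1-\delta$. The expected number of trials is at most

$$
(1+\sigma^2)\,e^{C\kappa}\log^2(2|\Omega|).
$$

(ii) Given $F_0\in\mathbb R\cup\{-\infty\}$, one call of Algorithm 1 yields one of the following statements, which is true with probability at least $1-\delta$:

- No design satisfies $G_h(x)>\alpha$ and $F(x)>F_0$.
- Some design satisfies $G_{h-\varepsilon}(x)>\alpha$ and $F(x)>F_0-\varepsilon$.

The expected number of trials is at most $(1+\sigma^2)\exp(C\varepsilon^{-2}\log^2(1/\delta))\log^2(4|\mathcal X||\Omega|)$.

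For the lower bounds, fix $|\mathcal X|,|\Omega|,\sigma,\varepsilon,\delta$. Let $T_{\rm sim}$ be the smallest budget such that, for all priors and all $\mathcal A,h,\alpha$, some simulator procedure within this budget is $\varepsilon$-correct with probability at least $1-\delta$. Define $T_{\rm unc}$ in the same way for the uncontrollable setting with known uniform $p^\dagger$.

**Theorem 4.5.** There are absolute constants $\varepsilon_0,\delta_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, $\delta\le\delta_0$ and $|\Omega|\ge e^\kappa$.

(i) $T_{\rm sim}\ge\max\{\log|\Omega|,\ e^{\kappa/8}/4\}$. Consequently, for $\sigma\le1$,

$$
\log T_{\rm sim}=\Theta\Big(\frac{\log^2(|\mathcal X|/\delta)}{\varepsilon^2}+\log\log|\Omega|\Big).
$$

(ii) $T_{\rm unc}>|\Omega|/2$.

(iii) If $G_{h-\varepsilon}(\hat x)>\alpha$ in Definition 4.1 is replaced by $G_h(\hat x)>\alpha-\varepsilon$, then more than $|\Omega|/2$ trials are needed even with a simulator.

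Inatsu et al. (2022) relax the level $\alpha$, whereas Definition 4.1 relaxes the threshold $h$. Part (iii) shows that relaxing the level alone cannot give a polylogarithmic bound for arbitrary $\mathcal A$.

Their criterion can nevertheless be recovered for an $L^1$ ball of radius $r$ around $p^*$ when $\alpha<1-r/2$. Suppose, as they do, that the prior standard deviations of $g$ are at least $\sigma_{\min}>0$. For a tolerance $\xi\in(0,1)$, take $\varepsilon=\xi\delta\sigma_{\min}/|\mathcal X|$. By Markov's inequality, with probability at least $1-\delta$ every design satisfies $p^*(h-\varepsilon<g(x,\cdot)\le h)<\xi$. Also, $G_{h-\varepsilon}(\hat x)>\alpha$ forces $p^*(g(\hat x,\cdot)>h-\varepsilon)>\alpha+r/2$. Together these give $G_h(\hat x)>\alpha-\xi$, and the dependence on $|\Omega|$ is still $\log^2|\Omega|$.

Table 1 collects the results.

**Table 1.** Worst-case bounds for $\sigma\le1$, under the conditions of the theorems.

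| Quantity | Lower bound | Upper bound |
|---|---|---|
| Mean squared error, $\log^3N\le n\le\sqrt N$ | $c/\log n$ | $C/\log n$ |
| DRCC trials, simulator | $\max\{\log\lvert\Omega\rvert,\ e^{\kappa/8}/4\}$ | $e^{C\kappa}\log^2\lvert\Omega\rvert$ |
| DRCC trials, uncontrollable | $\lvert\Omega\rvert/2$ | not studied |

## 5. Conclusion

With a simulator, robust values can be learned without locating the worst case. At fixed accuracy, $O(\log^2N)$ trials suffice for every kernel and every risk functional. For the DRCC problem, this gives a guarantee that is optimal up to a polynomial and exponentially better than is possible in an uncontrollable environment.

The guarantees assume a correctly specified prior, and we have not optimized the constants. We have not closed the gap between $\log N$ and $\log^2N$ at fixed accuracy.

## Appendix

## A. Proofs

For matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product. The Schatten $r$-norm is $\|\cdot\|_{S_r}$. For a random matrix $B$, let $\|B\|_{(r)}=(\mathbb E\|B\|_{S_r}^r)^{1/r}$.

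We use three standard facts. See Janson (1997) for the first two.

**(F1) Hermite expansion.** Write $\Psi=\sum_{j\ge0}\Psi_j$ for the decomposition into Hermite components of degree $j$. Then $\nabla\Psi_j$ is the component of $\nabla\Psi$ of degree $j-1$, and $\mathbb E|\nabla\Psi|^2=\sum_jj\,\mathbb E\Psi_j^2$. In particular, a polynomial $\pi$ of degree at most $k$ satisfies $\mathbb E|\nabla\pi|^2\le k\,\mathbb E\pi^2$.

**(F2) Hypercontractivity.** A polynomial $\pi$ of degree at most $k$ in Gaussian variables satisfies $(\mathbb E\pi^4)^{1/2}\le3^k\,\mathbb E\pi^2$.

**(F3) Bessel's inequality.** If $\mathbb E\chi\chi^\top\preceq I$, then $\sum_b|\mathbb E[\chi_bY]|^2\le\mathbb E|Y|^2$ for every random vector $Y$.

### A.1. Proof of Theorem 4.1

We reveal $Z$ along a Brownian path and track the large eigenvalues of the conditional second moment of the gradient. A substantial Hermite component of low degree would eventually produce a large eigenvalue. The next two lemmas show that such eigenvalues cannot arise quickly from small ones.

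**Lemma A.1.** Let $\Psi$ be as in Theorem 4.1 and let $k\ge2$. Every random $d\times d$ matrix $B$ with finite fourth moments, defined on the same probability space as $Z$, satisfies

$$
\big|\mathbb E\langle\nabla^2\Psi_k(Z),B\rangle\big|\le5^k\big(W^{1/2}\|B\|_{(4)}\|B\|_{(2)}\big)^{1/2}.
$$

*Proof.* Define

$$
\zeta(\rho)=\sum_{j\ge2}\rho^j\,\mathbb E\langle\nabla^2\Psi_j(Z),B\rangle .
$$

The matrices $\nabla^2\Psi_j(Z)$ are orthogonal in $L^2$ with squared norms $j(j-1)\mathbb E\Psi_j^2$, and $\sum_jj\,\mathbb E\Psi_j^2\le1$. Hence $\zeta$ is analytic in the unit disc, and

$$
|\zeta(\rho)|\le b:=\|B\|_{(2)}\qquad\text{for complex }|\rho|\le1/2.
$$

Now let $\rho\in[-1/2,1/2]$ be real, and let $Z'$ be a standard Gaussian vector. Mehler's formula and Gaussian integration by parts give

$$
\sum_j\rho^j\nabla^2\Psi_j(z)=\frac{\rho^2}{\sqrt{1-\rho^2}}\,D(z),\qquad D(z)=\mathbb E\big[\nabla\Psi(\rho z+\sqrt{1-\rho^2}Z')\,Z'^\top\big].
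$$

The prefactor is at most one. By (F3), $\|D(z)\|_{S_2}\le1$. For every orthogonal matrix $O$,

$$
\langle D(z),O\rangle\le\mathbb E\max_i|\langle\phi_i,OZ'\rangle|\le W,
$$

so $\|D(z)\|_{S_1}\le W$. Interpolating gives $\|D(z)\|_{S_{4/3}}\le W^{1/2}$. By Hölder's inequality,

$$
|\zeta(\rho)|\le a:=\min\{W^{1/2}\|B\|_{(4)},\,b\}\qquad\text{for }\rho\in[-1/2,1/2].
$$

Consider either half of the disc $|\rho|<1/2$. At a point with $|\rho|\le1/5$, the harmonic measure of the real diameter is

$$
1-\frac2\pi\Big|\arg\frac{1+2\rho}{1-2\rho}\Big|\ge1-\frac4\pi\arctan\frac25>\frac12 .
$$

The maximum principle for $\log|\zeta|$ (the two-constants theorem; see Ransford, 1995) therefore gives $|\zeta(\rho)|\le\sqrt{ab}$ for $|\rho|\le1/5$. Cauchy's estimate for the $k$th coefficient finishes the proof. ∎

**Lemma A.2.** Let $\chi$ be a vector of polynomials of degree at most $k$ in Gaussian variables, with $\mathbb E\chi\chi^\top\preceq I$ and $\mathbb E|\chi|^2\le D$. Let $C_b$ be deterministic symmetric matrices with $\sum_bC_b^2\preceq\gamma I$, and put $J=\sum_b\|C_b\|^2$. Then

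$$
\mathbb E\operatorname{tr}\Big(\sum_b\chi_bC_b\Big)^4\le2\cdot9^k\,\gamma J\sqrt D .
$$

*Proof.* We may assume $J,D>0$. Applying one orthogonal transformation to the index $b$ in both $\chi$ and $(C_b)$ preserves the hypotheses and the sum. We may therefore assume that the $C_b$ are pairwise orthogonal. Set

$$
\omega_b=\big(1+D\|C_b\|^2/J\big)^{1/4},\qquad\tilde\chi_b=\omega_b\chi_b,\qquad\tilde C_b=C_b/\omega_b,\qquad\Gamma=\sum_b\tilde C_b\otimes\tilde C_b .
$$

Let $\tilde\chi'$ be an independent copy of $\tilde\chi$. Expanding the fourth power and applying Cauchy–Schwarz to the four indices gives

$$
\sum_{a,b,c,e}\mathbb E[\tilde\chi_a\tilde\chi_b\tilde\chi_c\tilde\chi_e]\operatorname{tr}(\tilde C_a\tilde C_b\tilde C_c\tilde C_e)\le\big(\mathbb E\langle\tilde\chi,\tilde\chi'\rangle^4\big)^{1/2}\big(\operatorname{tr}\Gamma^4\big)^{1/2}. \tag{A.1}
$$

Write $P=\mathbb E\chi\chi^\top$. Since $P^2\preceq P\preceq I$,

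$$
\mathbb E\langle\tilde\chi,\tilde\chi'\rangle^2=\sum_{a,b}\omega_a^2\omega_b^2P_{ab}^2\le\sum_a\omega_a^4(P^2)_{aa}\le\sum_a\omega_a^4P_{aa}\le2D.
$$

By (F2) in degree $2k$, the first factor in (A.1) is at most $2\cdot9^kD$.

For the second factor, write $\Gamma=\sum_b(\tilde C_b\otimes I)(I\otimes\tilde C_b)$. Cauchy–Schwarz gives $\|\Gamma\|_{\rm op}\le\|\sum_b\tilde C_b^2\|_{\rm op}\le\gamma$. By orthogonality,

$$
\operatorname{tr}\Gamma^2=\sum_b\|C_b\|^4/\omega_b^4\le J^2/D.
$$

Thus $(\operatorname{tr}\Gamma^4)^{1/2}\le\gamma J/\sqrt D$, which proves the lemma. ∎

We now prove the theorem. By (F1), the components of degree above $k$ contribute at most $k^{-1}\mathbb E|\nabla\Psi|^2$ to the variance. It therefore suffices to show that

$$
\mathbb E\Psi_k^2\le C^k\Delta^{1/17}\qquad(k\ge1). \tag{A.2}
$$

We may assume $0<\Delta\le1$, since the other cases are trivial. For $k=1$ we have $\mathbb E\Psi_1^2=|\mathbb E\nabla\Psi|^2\le\|M\|_{\rm op}\le\Delta^{1/2}$. Fix $k\ge2$.

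**Step 1: the matrix martingale.** Let $(Z_s)_{s\in[0,1]}$ be a standard Brownian motion with $Z=Z_1$. In this subsection only, $\mathbb E_s$ denotes conditioning on the path up to time $s$. Put

$$
v=\nabla\Psi_k(Z),\qquad A=\nabla^2\Psi_k(Z),\qquad M_s=\mathbb E_s[vv^\top].
$$

By (F1), $M_0\preceq M$ and $\mathbb E|v|^2=k\,\mathbb E\Psi_k^2\le1$.

Given $Z_s$, the vector $Z$ has covariance $(1-s)I$. Applying (F1) conditionally to the polynomial $\langle e,v\rangle$, whose gradient is $Ae$, for each vector $e$ gives

$$
\mathbb E_s[A^2]\preceq2kM_s\qquad(0\le s\le1/2). \tag{A.3}
$$

The martingale $M_s$ satisfies

$$
dM_s=\sum_a(Y_a+Y_a^\top)\,dZ_s^a,\qquad Y_a=\mathbb E_s[(\partial_av)v^\top],
$$

where $\partial_av$ is the $a$th column of $A$.

**Step 2: the potential.** Fix $\lambda>0$, and define

$$
R=(M_s+\lambda I)^{-1},\qquad Q=\lambda R,\qquad P=M_sR=I-Q,\qquad U_s=\operatorname{tr}(PM_s).
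$$

These matrices commute, and $0\preceq P,Q\preceq I$. Since $U_s=\operatorname{tr}M_s-\lambda d+\lambda^2\operatorname{tr}R$, Itô's formula shows that the drift of $U_s$ is

$$
\sum_a\big\|Q(Y_a+Y_a^\top)R^{1/2}\big\|^2.
$$

The stochastic integral in that formula is a true martingale, because the derivative $I-Q^2$ of the potential is bounded and $Y_a$ is polynomial in $Z_s$.

We have $\|QY_aR^{1/2}\|\le\|Q^{1/2}Y_aR^{1/2}\|$ and

$$
\|QY_a^\top R^{1/2}\|=\|Q^{1/2}Y_aR^{1/2}Q^{1/2}\|\le\|Q^{1/2}Y_aR^{1/2}\|.
$$

Put $\chi=R^{1/2}v$. Then $\mathbb E_s\chi\chi^\top=P\preceq I$ and $\mathbb E_s|\chi|^2\le\operatorname{tr}M_s/\lambda$. Using $P+Q=I$, the drift is at most

$$
4\sum_b\big\|Q^{1/2}\mathbb E_s[\chi_bA]\big\|^2=4\sum_b\big\|Q^{1/2}\mathbb E_s[\chi_bA]P^{1/2}\big\|^2+4J_s,
$$

where

$$
C_b=Q^{1/2}\mathbb E_s[\chi_bA]Q^{1/2},\qquad J_s=\sum_b\|C_b\|^2.
$$

By (F3) and (A.3), the first sum on the right is at most $\mathbb E_s\|AP^{1/2}\|^2\le2k\operatorname{tr}(PM_s)=2kU_s$. Therefore

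$$
\frac d{ds}\mathbb EU_s\le8k\,\mathbb EU_s+4\,\mathbb EJ_s\qquad(0\le s\le1/2). \tag{A.4}
$$

**Step 3: the bound on $J_s$.** The matrices $C_b$ are symmetric. By (F3) and (A.3),

$$
\sum_bC_b^2\preceq Q^{1/2}\mathbb E_s[A^2]Q^{1/2}\preceq2kQM_s\preceq2k\lambda I,\qquad J_s\le2k\operatorname{tr}M_s .
$$

Let $B=\sum_b\chi_bC_b$. Then

$$
J_s=\mathbb E_s\langle A,Q^{1/2}BQ^{1/2}\rangle,\qquad\mathbb E_s\|B\|^2\le J_s.
$$

In particular, $\|B\|_{(2)}\le\sqrt{2k}$. Lemma A.2, applied conditionally on $Z_s$, gives

$$
\mathbb E_s\operatorname{tr}B^4\le8k^2\,9^k\lambda^{1/2}(\operatorname{tr}M_s)^{3/2}.
$$

Applying (F2) to each coordinate of $v$ yields $\mathbb E|v|^4\le9^k$. Hence $\mathbb E(\operatorname{tr}M_s)^{3/2}\le\mathbb E|v|^3\le9^k$, and so $\|B\|_{(4)}\le C^k\lambda^{1/8}$.

Multiplication by $Q^{1/2}$ does not increase Schatten norms. Lemma A.1 applied to $Q^{1/2}BQ^{1/2}$ now gives

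$$
\mathbb EJ_s\le C^k(W^4\lambda)^{1/16}. \tag{A.5}
$$

**Step 4: conclusion.** Choose $\lambda$ so that $W^4\lambda=\Delta^{16/17}$. Since $0\preceq M_0\preceq M$,

$$
U_0\le\operatorname{tr}M_0^2/\lambda\le\operatorname{tr}M^2/\lambda=\Delta^{1/17}.
$$

Grönwall's inequality with (A.4) and (A.5) gives $\mathbb EU_{1/2}\le C^k\Delta^{1/17}$.

On the other hand, $M_s\succeq(\mathbb E_sv)(\mathbb E_sv)^\top$, so

$$
U_s\ge\|M_s\|_{\rm op}-\lambda\ge|\mathbb E_sv|^2-\lambda.
$$

The coordinates of $v$ are Hermite components of degree $k-1$, so $\mathbb E|\mathbb E_sv|^2=s^{k-1}\mathbb E|v|^2$. At $s=1/2$ we obtain

$$
2^{1-k}k\,\mathbb E\Psi_k^2\le\lambda+C^k\Delta^{1/17}.
$$

Since $\lambda\le\Delta^{1/17}$, this proves (A.2). ∎

### A.2. Proof of Theorem 4.2

Let the rule of Definition 3.1 run indefinitely, with $\Psi$ as in Section 3.2. Put

$$
K_t=\mathbb E_t[\nabla\Psi(Z)\nabla\Psi(Z)^\top],\qquad a_t=\operatorname{tr}(S_tK_t),\qquad b_t=\operatorname{tr}(S_tK_tS_tK_t).
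$$

**Lemma A.3.** $\sum_{t\ge0}\mathbb Eb_t\le1+\sigma^2$.

*Proof.* Given the history, $i_{t+1}$ is independent of $Z$, and $S_{t+1}$ depends only on $i_{t+1}$. Hence

$$
\mathbb E_ta_{t+1}=\mathbb E_t\big[\nabla\Psi(Z)^\top S_{t+1}\nabla\Psi(Z)\big]=\operatorname{tr}\big(\mathbb E_t[S_{t+1}]K_t\big).
$$

By (3.1) and Jensen's inequality,

$$
\mathbb E_t\big[\phi_{i_{t+1}}\phi_{i_{t+1}}^\top\big]=\mathbb E_t\sum_iq_i(Z)\phi_i\phi_i^\top\succeq K_t.
$$

The denominator in (2.3) is at most $1+\sigma^2$. It follows that $\mathbb E_ta_{t+1}\le a_t-b_t/(1+\sigma^2)$. Summing over $t$ and using $a_0\le1$ and $a_t\ge0$ proves the claim. ∎

Consider the function $z\mapsto\Psi(m_t+S_t^{1/2}z)$. Its gradient lies in $\operatorname{conv}\{S_t^{1/2}\phi_i\}$, and these vectors have width at most $W$. Its matrix $M$ in Theorem 4.1 is $S_t^{1/2}K_tS_t^{1/2}$, so $\operatorname{tr}M^2=b_t$. Thus

$$
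\operatorname{Var}_t\Phi(\theta)\le k^{-1}+C^k(W^4b_t)^{1/17}. \tag{A.6}
$$

**Part (i).** Put $y=n/((1+\sigma^2)W^4)$. By Lemma A.3, some $t<n$ satisfies $\mathbb E[W^4b_t]\le1/y$. The expected posterior variance does not increase with time. Hence (A.6) and Jensen's inequality give

$$
\mathbb E\big(\hat\Phi_n-\Phi(\theta)\big)^2\le k^{-1}+C^ky^{-1/17}.
$$

For large $y$, take $k=\lfloor\log y/(34\log C)\rfloor$. For bounded $y$, use $\operatorname{Var}\Phi(\theta)\le1$, which follows from (F1).

**Part (ii).** Put

$$
j=\lceil\log_2(2/\delta)\rceil,\qquad k=\lceil16j^2/\varepsilon^2\rceil,\qquad\ell=2/\sqrt k.
$$

Define $b_*$ by $kC^k(W^4b_*)^{1/17}=\delta/4$, where $C$ is the constant in (4.1). We claim that $b_t\le b_*$ implies $u_t-l_t\le\varepsilon$.

Let $\nu$ be a posterior median of $\Phi(\theta)$. For integers $r\ge0$, let

$$
\pi_r=\mathbb P_t(\Phi(\theta)>\nu+r\ell),\qquad\psi_r=\min\{(\Phi(\theta)-\nu-r\ell)_+,\ \ell\}.
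$$

The variable $\psi_r$ equals $0$ with probability at least $1/2$, and equals $\ell$ with probability at least $\pi_{r+1}$. Hence $\operatorname{Var}_t\psi_r\ge\ell^2\pi_{r+1}/2$.

Almost everywhere, the gradient of $\psi_r$ is that of $\Phi(\theta)$ multiplied by the indicator of $\{\nu+r\ell<\Phi(\theta)<\nu+(r+1)\ell\}$. So Theorem 4.1 applies to $\psi_r$ with $\operatorname{tr}M^2\le b_t$ and mean squared gradient at most $\pi_r$. If $b_t\le b_*$, it gives

$$
\frac2k\,\pi_{r+1}\le\frac{\pi_r}k+\frac\delta{4k}.
$$

Since $\pi_0\le1/2$, iteration yields $\pi_j\le2^{-j-1}+\delta/4\le\delta/2$. The same argument for $-\Phi(\theta)$ bounds the lower tail. Therefore $u_t-l_t\le2j\ell\le\varepsilon$, as claimed.

It follows that $b_t>b_*$ for every $t<\tau$, so $\tau\le\sum_tb_t/b_*$. By Lemma A.3,

$$
\mathbb E\tau\le(1+\sigma^2)W^4(4kC^k/\delta)^{17},
$$

which has the stated form. Finally,

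$$
\mathbb P\big(\Phi(\theta)\notin[l_\tau,u_\tau]\big)=\sum_t\mathbb E\big[\mathbf 1[\tau=t]\,\mathbb P_t(\Phi(\theta)\notin[l_t,u_t])\big]\le\delta.\qquad∎
$$

### A.3. Proof of Theorem 4.3

Let $Z$ be a $j\times m$ array of independent standard normal variables, and put

$$
\Xi=j^{-1/2}\sum_{a=1}^j\min_{b\le m}Z_{ab}.
$$

Its variance $v_m$ equals that of the minimum of $m$ standard normal variables. We use the classical bound $v_m\ge c/\log m$ for $m\ge2$ (see Chatterjee, 2014).

**Lemma A.4.** There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $j\ge1$. If $\mathcal D$ is the history of a randomized adaptive procedure that observes at most $j\sqrt m$ linear functionals of $Z$, then $\operatorname{Var}(\mathbb E[\Xi\mid\mathcal D])\le v_m/4$.

*Proof.* The gradient of $\Xi$ is $j^{-1/2}$ times the indicator array of the row minima. Therefore

$$
|\nabla\Xi|=1,\qquad|\mathbb E\nabla\Xi|^2=\frac1m,\qquad\operatorname{Cov}(\nabla\Xi)\preceq\frac{I}{jm}.
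$$

By (F1), the Hermite components satisfy $\mathbb E\Xi_1^2=1/m$ and $M^{(k)}:=\mathbb E[\nabla\Xi_k\nabla\Xi_k^\top]\preceq I/(jm)$ for $k\ge2$.

Let $\Pi$ be the orthogonal projection onto the span of the observed functionals. Given $\mathcal D$, the array $Z$ is distributed as $\Pi Z+(I-\Pi)Z'$, where $Z'$ is an independent standard Gaussian array.

Write the leading homogeneous part of $\Xi_k$ as $\langle T,z^{\otimes k}\rangle$ with $T$ symmetric, so that $\mathbb E\Xi_k^2=k!\|T\|^2$. As a polynomial in $Z'$, the function $\Xi_k$ has leading tensor $(I-\Pi)^{\otimes k}T$. Hence

$$
\operatorname{Var}(\Xi_k\mid\mathcal D)\ge k!\,\|(I-\Pi)^{\otimes k}T\|^2.
$$

Let $\Pi_i$ denote $\Pi$ acting on the $i$th tensor factor. Then $I-(I-\Pi)^{\otimes k}\preceq\sum_{i=1}^k\Pi_i$. For $k\ge2$, it follows that

$$
\mathbb E\big(\mathbb E[\Xi_k\mid\mathcal D]\big)^2\le k\cdot k!\,\mathbb E\|\Pi_1T\|^2=\mathbb E\operatorname{tr}(\Pi M^{(k)})\le\frac{j\sqrt m}{jm}=m^{-1/2}.
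$$

By (F1), the components of degree above $K$ have total $L^2$ norm at most $K^{-1/2}$. Thus

$$
\operatorname{Var}(\mathbb E[\Xi\mid\mathcal D])^{1/2}\le m^{-1/2}+Km^{-1/4}+K^{-1/2}.
$$

Take $K=\lceil16/v_m\rceil=O(\log m)$. For large $m$, the right side is at most $\sqrt{v_m}/2$. ∎

Enlarge $m_0$ so that $m^{1/4}\ge2\log m$ for all $m\ge m_0$. For $m_0\le m\le N$, put $j=\lfloor\log N/\log m\rfloor$. Then

$$
j\sqrt m\ge m^{1/4}\log N. \tag{A.7}
$$

Choose a surjection $\beta:\{1,\dots,N\}\to\{1,\dots,m\}^j$ whose fibers have at most $2N/m^j$ elements. Define the prior by

$$
\theta_i=j^{-1/2}\sum_{a=1}^jZ_{a,\beta(i)_a}. \tag{A.8}
$$

It is centered with unit variances, and $\min_i\theta_i=\Xi$.

The $L^1$ ball $\mathcal A$ consists exactly of the vectors $p'+(r/2)p''$, where $p''$ is a probability vector, $0\le p'_i\le1/N$, and $\sum_ip'_i=1-r/2$. Hence

$$
\Phi(\theta)=\frac r2\,\Xi+\Xi',\qquad\Xi'=\min_{p'}\langle p',\theta\rangle .
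$$

Every coefficient of $Z_{ab}$ in $\langle p',\theta\rangle$ lies in $[0,2/(m\sqrt j)]$. So $\Xi'$ is $(2/\sqrt m)$-Lipschitz in $Z$, and $\operatorname{Var}\Xi'\le4/m$.

If $n\le j\sqrt m$, Lemma A.4 shows that every estimator has root mean squared error at least

$$
\frac r2\sqrt{\frac{3v_m}4}-\frac2{\sqrt m}\ge\frac r4\sqrt{v_m}.
$$

The last inequality holds for all $m\ge m_r$, for a suitable $m_r\ge m_0$.

Finally, let $N\ge m_r$ and take $m=\min\{N,\lceil m_r(2+n/\log N)^4\rceil\}$. If $m=N$, then $n\le\sqrt N=j\sqrt m$. Otherwise $n\le j\sqrt m$ by (A.7). Since $\log m$ is at most a constant depending on $r$ times $\log(2+n/\log N)$, the theorem follows. ∎

### A.4. Proof of Theorem 4.4

**Part (i).** By Theorem 4.2(ii), with probability at least $1-\delta$ all $2|\mathcal X|$ intervals contain their targets. On this event, (2.1) shows that every feasible design belongs to $H$. Hence the answer is correct when $H=\emptyset$.

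Otherwise $V(\hat x)\ge u^V(\hat x)-\varepsilon>h-\varepsilon$, so $G_{h-\varepsilon}(\hat x)>\alpha$. Every feasible $x$ also satisfies

$$
F(x)\le u^F(x)\le u^F(\hat x)\le F(\hat x)+\varepsilon.
$$

The bound on trials follows from Theorem 4.2(ii) and (2.2), because $\log(2|\mathcal X|/\delta)\le2\log(|\mathcal X|/\delta)$ and $2|\mathcal X|\le e^{C\kappa}$.

**Part (ii).** Let $\theta$ list all $2|\mathcal X||\Omega|$ values of $f$ and $g$. Then

$$
\Phi(\theta)=\max_x\min\{F(x)-F_0,\ V(x)-h\}
$$

is a risk functional. Apply Algorithm 1 to it. Report the first statement if $u_\tau\le0$, and the second otherwise. When the interval contains $\Phi(\theta)$, these cases give $\Phi(\theta)\le0$ and $\Phi(\theta)>-\varepsilon$, respectively. By (2.1), the reported statement is then true. Theorem 4.2(ii) bounds the number of trials. ∎

### A.5. Proof of Theorem 4.5

We take $\delta_0\le10^{-4}$ and $\varepsilon_0\le1/4$, and we give the learner noiseless observations. All errors below concern the constraint. The function $f$ is independent of $g$, so it only supplies extra randomness.

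**The bound $T_{\rm sim}\ge\log|\Omega|$.** Let $\mathcal A$ contain all distributions, so that $V(x)=\min_wg(x,w)$. For every $x$, let $g(x,\cdot)$ be the same vector (A.8), with $m=m_0$ and $N=|\Omega|$. Put $h=\mathbb E\Xi$, $Y=\Xi-h$ and $v=v_{m_0}$.

If $\delta_0$ is small, then $|\Omega|\ge e^\kappa$ makes $j$ large. The central limit theorem and uniform integrability then give $\mathbb E|Y|\ge\frac34\sqrt v$.

Let $s=1$ if the procedure returns a design, and $s=-1$ otherwise. An $\varepsilon$-correct output satisfies $sY\ge|Y|-2\varepsilon$. Hence, by Cauchy–Schwarz on the error event,

$$
\mathbb E[sY]\ge\tfrac34\sqrt v-2\varepsilon-2\sqrt{\delta v}>\tfrac12\sqrt v
$$

for small $\varepsilon_0$ and $\delta_0$. If the budget were at most $\log|\Omega|$, then (A.7) and Lemma A.4 would give $\mathbb E[sY]\le\frac12\sqrt v$. This is a contradiction.

**The bound $T_{\rm sim}\ge e^{\kappa/8}/4$.** Let $\bar\pi(y)=\mathbb P(\mathcal N(0,1)>y)$, and put

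$$
h_0=\frac{\log(|\mathcal X|/\delta)}{2\varepsilon},\qquad h=h_0+\varepsilon,\qquad m=\Big\lfloor\frac1{2\bar\pi(h_0)}\Big\rfloor .
$$

Since $h_0\ge4$, we have $e^{-h_0^2}\le\bar\pi(h_0)\le\frac12e^{-h_0^2/2}$. Since also $h_0^2=\kappa/4$,

$$
\tfrac12e^{\kappa/8}\le m<|\Omega|,\qquad\tfrac14\le m\bar\pi(h_0)\le\tfrac12.
$$

The normal hazard rate at $y\ge0$ is at most $y+1$. Therefore

$$
\bar\pi(h)\ge e^{-\varepsilon(h_0+2)}\bar\pi(h_0)\ge e^{-2}\sqrt{\delta/|\mathcal X|}\;\bar\pi(h_0).
$$

Choose $\Omega'\subset\Omega$ of size $m$ and a scenario $w_0\notin\Omega'$. Let $g$ be independent standard normal on $\mathcal X\times\Omega'$, and equal to $h+1$ elsewhere. Let $\mathcal A$ consist of the single distribution that gives mass $\alpha$ to $w_0$ and spreads the rest uniformly over $\Omega'$. For $h'\in\{h_0,h\}$, we then have $G_{h'}(x)>\alpha$ exactly when $\max_{w\in\Omega'}g(x,w)>h'$.

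Suppose the budget is at most $m/2$. With probability at least $3/4$, no queried entry of $\mathcal X\times\Omega'$ exceeds $h_0$. Condition on such a history. The unqueried entries remain independent standard normal.

- A returned design is correct with probability at most $m\bar\pi(h_0)\le1/2$.
- At least $|\mathcal X|m/2$ entries are unqueried. So "no solution" is wrong with probability at least $1-\exp(-|\mathcal X|m\bar\pi(h)/2)\ge1-e^{-\sqrt\delta/60}$.

The error probability is thus at least $\frac34(1-e^{-\sqrt\delta/60})$, which exceeds $\delta$ for $\delta\le10^{-4}$. Hence $T_{\rm sim}>m/2\ge e^{\kappa/8}/4$.

For the matching upper bound, run Algorithm 2 with $\delta/2$, and abort it after $2/\delta$ times the bound in Theorem 4.4(i). Markov's inequality gives $T_{\rm sim}\le(1+\sigma^2)e^{C\kappa}\log^2(2|\Omega|)$. This completes part (i).

**Part (ii).** Let $\mathcal A$ contain all distributions and let $h=0$. Take independent standard normal variables $Z_0$ and $Z_1$. For all $x$, set $g(x,w_0)=Z_0$ and $g(x,w)=Z_1$ for $w\ne w_0$.

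With at most $|\Omega|/2$ trials, the event that $w_0$ never occurs and $Z_1>0$ has probability at least $1/4$. On this event the output is independent of $Z_0$. The answer "no solution" is wrong if $Z_0>0$, and every design is wrong if $Z_0\le-\varepsilon$. The error probability is therefore at least $\bar\pi(1)/4>\delta$.

**Part (iii).** Let $\mathcal A$ contain all distributions and let $\alpha=1/2$. For every $x$, let $g(x,\cdot)$ be the same vector of independent standard normal variables, and let $h$ be the median of its minimum. Then $G_h(x)\in\{0,1\}$, so the modified criterion requires deciding exactly whether all entries exceed $h$.

Suppose the budget is at most $|\Omega|/2$. With probability at least $1/2$, all queried entries exceed $h$. Given such a history, all remaining entries exceed $h$ with a probability between $1/2$ and $2^{-1/2}$. The error probability is therefore at least $\frac12(1-2^{-1/2})>\delta$. ∎
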